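# The Number of Cases Needed for a Smith Form with Multipliers of a Complex Matrix Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many cases must be distinguished to write down a Smith form with multipliers of a nonsingular $n\times n$ matrix polynomial of degree at most $m$ over $\mathbb C$. A case is a Zariski locally closed set of inputs on which the output is given by regular functions. If the determinant is prescribed and has degree $N$, the least number of cases is $1+(n-1)N-\delta$, where $\delta$ is an explicit function of $n$, $m$ and the multiplicities of the roots. It is attained by merging the pivot patterns of the local algorithm of Wilkening and Yu. If the determinant is not prescribed, the number is $n^2m+1$, and it drops to $m\binom n2+1$ for inputs with $nm$ distinct roots. For these inputs, and for a prescribed determinant that is squarefree or has $N\le m$, arbitrary continuous formulas do no better. This gives the topological complexity, in the sense of Smale, of solving these problems exactly.

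*Key words:* Matrix polynomial, Smith form, unimodular multipliers, topological complexity, symbolic computation

*AMS subject classifications:* 15A21, 68W30, 55M30, 14M15

## 1. Introduction

A canonical form is unique, but the transformation that produces it is not, and an algorithm has to choose one. For a nonsingular $n\times n$ matrix polynomial $A(\lambda)$, a Smith form with multipliers is a factorization

$$A(\lambda)V(\lambda)=E(\lambda)D(\lambda),\qquad D=\operatorname{diag}[d_1,\dots,d_n],\tag{1}$$

where $V$ and $E$ are unimodular, the $d_i$ are monic, and $d_i\mid d_{i+1}$. The columns of $V$ carry the Jordan chains at all the roots of $\det A$, and they decouple the differential system $A(d/dt)x=f$ [6].

Kaltofen, Krishnamoorthy and Saunders [10] computed multipliers by a randomized method, and Villard [21] did so deterministically in polynomial time. Wilkening and Yu [22] first factor the determinant, then compute a local Smith form at each factor, and finally combine the results. Their local algorithm uses tests of linear independence to accept each column at a certain order. A root of multiplicity $\mu$ allows up to $\binom{\mu+n-1}{n-1}$ lists of orders. With $N$ simple roots there are up to $n^N$ combinations, although $D$ is the same for all of them. We ask how much of this branching belongs to the problem rather than to the algorithm.

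Branching has been counted for other problems. Smale [18] defined the topological complexity of a problem as the least number of branching nodes in a computation tree that solves it, and bounded it below by means of the genus of Schwarz [17]. His bound for finding roots was improved by Vassiliev [20] and by De Concini, Procesi and Salvetti [4]. Chen and Gu [2] give bounds for enumerative problems. In computer algebra, Corless, Giesbrecht, Rafiee Sevyeri and Saunders [3] use Hermite and Smith forms to keep down the number of cases for linear systems with few parameters. The Gröbner covers of Montes and Wibmer [13] use locally closed sets with regular coefficients, which is the notion of case adopted here. Hägg and Mörtberg [7] use a line bundle to obstruct a Smith form over a Bézout domain. We know of no earlier count for Smith multipliers, except that the continuous count for pencils with prescribed distinct roots amounts to the classical cup-length computation for the flag manifold.

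We give exact answers over $\mathbb C$ (Theorems 2 and 3). Suppose $\deg A\le m$ and the determinant is known, as it is after the first step of [22]. Let it have degree $N$, and write the multiplicities of its roots as $nq_j+r_j$ with $0\le r_j<n$. The least number of cases is then

$$1+(n-1)N-\sum_{k=1}^{n-1}\max(\sigma_k-km,\,0),\qquad \sigma_k=\sum_j\big(kq_j+\min(k,r_j)\big).$$

If the determinant is not known, $n^2m+1$ cases are necessary and sufficient. If it is only known to have $nm$ distinct roots, the number is $m\binom n2+1$. This last count remains exact when arbitrary subsets and continuous formulas are allowed. So does the first, provided that the determinant is squarefree or $N\le m$. We do not address running time.

The proofs use standard geometry of the affine Grassmannian, which we derive in the form needed. The cells of Section 3 are those of Iwahori and Matsumoto [9]. In Section 4, the factorization into projections comes from loop groups [12, 14], the variety of chains is Spaltenstein's [19], and its deformation into monic matrix polynomials is in the spirit of Mirković and Vybornov [11]. Merging cells of equal dimension, and the codimension argument of Section 4.3, follow the theory of affine stratifications of Roth and Vakil [15]. Appendix A translates the results into statements about computation trees.

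## 2. Preliminaries

In this section, we define the numbers to be computed, state the theorems, and describe the space of inputs. Throughout, $n\ge2$, $m\ge1$ and $x_+=\max(x,0)$.

### 2.1. Smith Forms and Cases

A matrix polynomial is *nonsingular* if its determinant is not identically zero, and *unimodular* if its determinant is a nonzero constant. We call $(V,E,D)$ in (1) a *Smith factorization* of $A$, and $(\deg d_1,\dots,\deg d_n)$ the *degree type* of $A$. By Cramer's rule, nothing below changes if $V^{-1}$ and $E^{-1}$ are required as well.

**Definition 1.** Let $X$ be a Zariski locally closed set of nonsingular $n\times n$ matrix polynomials over $\mathbb C$ of degree at most $m$. A subset $P\subset X$ is a *continuous case* if Smith factorizations of the matrices in $P$ can be chosen with bounded degree and with coefficients continuous on $P$ in the Euclidean topology. It is an *algebraic case* if, in addition, $P$ is Zariski locally closed and the coefficients are regular functions on $P$, i.e. locally quotients of polynomials with nonvanishing denominators. The least numbers of continuous and of algebraic cases that cover $X$ are denoted by $b_{\rm top}(X)$ and $b_{\rm alg}(X)$.

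A case need not be connected. Clearly $b_{\rm top}\le b_{\rm alg}$, and neither number increases on passing to a locally closed subset.

Fix a polynomial

$$\Delta(\lambda)=\prod_{j=1}^l(\lambda-z_j)^{\mu_j}$$

of degree $N$, where $1\le N\le nm$ and the $z_j$ are distinct. Let $X(\Delta,m)$ consist of the matrices of degree at most $m$ whose determinant is a nonzero constant multiple of $\Delta$. For $\mu=nq+r$ with $0\le r<n$, set $\beta_k(\mu)=kq+\min(k,r)$. We write $\mu_j=nq_j+r_j$ in the same way and define

$$\sigma_k=\sum_{j=1}^l\beta_k(\mu_j),\qquad \delta=\sum_{k=1}^{n-1}(\sigma_k-km)_+ .$$

**Theorem 2.** *For every such $\Delta$,*

$$b_{\rm alg}\big(X(\Delta,m)\big)=1+(n-1)N-\delta .$$

*If $\Delta$ is squarefree, or if $N\le m$, then $b_{\rm top}(X(\Delta,m))$ has the same value.*

**Theorem 3.** *Let $X_m$ be the set of all nonsingular $n\times n$ matrix polynomials over $\mathbb C$ of degree at most $m$. Let $X_m^\circ$ consist of those whose determinant has $nm$ distinct roots. Then*

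1. $b_{\rm alg}(X_m)=n^2m+1$;
2. $b_{\rm alg}(X_m^\circ)=b_{\rm top}(X_m^\circ)=m\binom n2+1$.

### 2.2. Lattices

Let $\mathcal O=\mathbb C[[t]]$, and let $M=\mathcal O^{1\times n}$ be the module of row vectors, with standard basis $e_1,\dots,e_n$. For a vector $\nu$ of non-negative integers, $t^\nu$ denotes $\operatorname{diag}[t^{\nu_1},\dots,t^{\nu_n}]$.

A *lattice of colength $\mu$* is a submodule $L\subset M$ with $\dim_{\mathbb C}M/L=\mu$. It contains $t^\mu M$, so these lattices form a closed subvariety $\mathcal G_\mu$ of a Grassmannian of $M/t^\mu M$. The spaces $M/L$ form a vector bundle on $\mathcal G_\mu$. Its determinant defines the Plücker embedding and is therefore ample.

Every lattice is joined to $M$ by a chain of lattices with one-dimensional quotients. Such chains form a tower of $\mu$ bundles with fiber $\mathbb P^{n-1}$, and the chain is unique when $M/L$ is cyclic. Hence $\mathcal G_\mu$ is irreducible of dimension $(n-1)\mu$.

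With $\mu=nq+r$ as above, we call $L$ *balanced* if $t^{q+1}M\subset L\subset t^qM$. Equivalently, its elementary divisors have exponents $q$ and $q+1$ only. The balanced lattices form a Grassmannian of dimension $r(n-r)$.

**Lemma 4.** *If $n$ non-negative integers have sum $\mu$, then the $k$ largest have sum at least $\beta_k(\mu)$.*

*Proof.* Otherwise the $k$th largest is at most $q$, since $\beta_k(\mu)\le k(q+1)$. The total is then less than $\beta_k(\mu)+(n-k)q\le\mu$. $\square$

### 2.3. The Space of Inputs

Write $X=X(\Delta,m)$. For $A\in X$, define the lattice

$$L_j(A)=M\,A(z_j+t)\in\mathcal G_{\mu_j}.$$

Modulo $t^{\mu_j}M$, this is the row space of a matrix of constant rank that is linear in $A$. Thus $L_j:X\to\mathcal G_{\mu_j}$ is a morphism. Let $Q_j$ be the vector bundle on $X$ with fiber $M/L_j(A)$, and let $S\subset X$ be the closed set on which every $L_j(A)$ is balanced.

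It is convenient to move the point at infinity. Fix $z_0$ with $\Delta(z_0)\ne0$, put $\xi_j=1/(z_j-z_0)$, and for $\varepsilon\ne0$ set

$$\hat A(\xi)=\xi^mA(z_0+\varepsilon/\xi).\tag{2}$$

This is a linear bijection on matrices of degree at most $m$. It takes $X$ onto the set of those whose determinant is a nonzero constant multiple of

$$\xi^{nm-N}\prod_{j=1}^l(\xi-\varepsilon\xi_j)^{\mu_j}.\tag{3}$$

The exponents of the elementary divisors of $\hat A$ at $\varepsilon\xi_j$ are those of $A$ at $z_j$. Since (3) has degree $nm$, the matrix $\hat A$ is uniquely a constant invertible matrix times a *monic* matrix $\xi^mI+\cdots$.

Call a submodule of $\mathbb C[\xi]^{1\times n}$ *transverse* if it is a vector space complement of the vectors of degree less than $m$. The row module of a monic matrix of degree $m$ is transverse. Conversely, a transverse module is the row module of a unique such matrix, whose $i$th row is the projection of $\xi^me_i$ to the module.

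**Proposition 5.** *The varieties $X$ and $S$ are irreducible, and*

$$\dim X-\dim S=(n-1)N-\sum_jr_j(n-r_j).$$

*The degree type of the matrices in $S$ does not occur in $X\setminus S$.*

*Proof.* List the linear factors of $\Delta$ with equal factors adjacent, and deal them cyclically to the $n$ entries of a diagonal matrix. The result lies in $S$, so $S\ne\emptyset$.

By the Chinese remainder theorem, row modules with determinant (3) correspond to points of $\mathcal G_{nm-N}\times\prod_j\mathcal G_{\mu_j}$. Transversality says that the vectors of degree less than $m$ map bijectively to the direct sum of the quotients. It therefore defines an open subset $\Omega$, on which the monic generator is regular by Cramer's rule. Hence $X\cong GL_n(\mathbb C)\times\Omega$. We obtain $S$ by replacing each $\mathcal G_{\mu_j}$ with its Grassmannian of balanced lattices. This gives irreducibility and the codimension.

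By Lemma 4, every $A\in X$ has $\deg d_{n-k+1}+\dots+\deg d_n\ge\sigma_k$. Equality holds for all $k$ exactly when $A\in S$. $\square$

## 3. A Construction with the Least Number of Cases

In this section, we cover $X=X(\Delta,m)$ by $1+(n-1)N-\delta$ algebraic cases. There are three steps.

- Step 1. Assign a pivot pattern to each lattice $L_j(A)$, and give a local multiplier that is regular when the pattern is fixed.
- Step 2. Glue the local multipliers without any further test.
- Step 3. Merge all combinations of patterns with the same total weight, and bound the weights that occur.

### 3.1. Pivot Patterns and Local Multipliers (Step 1)

Order the monomials $t^ae_i$ first by $a$ and then by $i$. The lowest monomials of the nonzero elements of a lattice $L$ form a set closed under multiplication by $t$. Its complement therefore has the form

$$\Sigma_\nu=\{t^ae_i:\ 0\le a<\nu_i\}.$$

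By row reduction, $\Sigma_\nu$ is a basis of $M/L$, so $\sum_i\nu_i=\mu$. We call $\nu$ the *pattern* of $L$, and write $C_\nu\subset\mathcal G_\mu$ for the set of lattices with this pattern. The *weight* of $\nu$ is

$$w(\nu)=\sum_{i<k}\big[(\nu_k-\nu_i)_++(\nu_i-\nu_k-1)_+\big].$$

Let $\mathcal B$ be the group of matrices in $GL_n(\mathcal O)$ that are upper triangular at $t=0$.

**Lemma 6.** *The set $C_\nu$ is locally closed of dimension $w(\nu)$. Every lattice in $\overline{C_\nu}\setminus C_\nu$ has a pattern of smaller weight. Each $L\in C_\nu$ equals $Mt^\nu B$ for a polynomial matrix $B$ whose coefficients are regular on $C_\nu$, with $B_{ii}=1$, and with $B_{ik}=0$ for $i\ne k$ unless $\nu_i<\nu_k$.*

*Proof.* There is a unique $g_i\in L$ of the form $t^{\nu_i}e_i$ plus a combination of $\Sigma_\nu$. Its coefficients are regular on $C_\nu$ by Cramer's rule. Its lowest monomial is not in $\Sigma_\nu$, so it is $t^{\nu_i}e_i$. The $g_i$ are therefore the rows of a matrix $t^\nu B$ with $B_{ii}=1$, where $B_{ik}$ is a combination of the powers $t^a$ with

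$$0\le a<\nu_k-\nu_i\quad(i<k),\qquad 1\le a<\nu_k-\nu_i\quad(i>k).$$

Any matrix $B$ of this shape lies in $\mathcal B$, and the shape has $w(\nu)$ free coefficients. Comparing colengths gives $L=Mt^\nu B$.

Right multiplication by an element of $\mathcal B$ preserves lowest monomials. Hence every $B$ of this shape arises from exactly one lattice of $C_\nu$, and $C_\nu$ is the $\mathcal B$-orbit of $Mt^\nu$. The group acts through the algebraic group $\mathcal B$ modulo $t^\mu$. An orbit of an algebraic group is locally closed, and its boundary is a union of orbits of smaller dimension [1, §1.8]. $\square$

**Lemma 7.** *If $L\in C_\nu$ and $\Sigma_\eta$ is also a basis of $M/L$, then $w(\eta)\le w(\nu)$.*

*Proof.* For $s\ne0$, define a linear map on $M/t^\mu M$ by $\theta_s(t^ae_i)=s^{\eta_i-a}t^ae_i$. It satisfies $\theta_s(tx)=s^{-1}t\,\theta_s(x)$ and preserves lowest monomials, so $\theta_sL\in C_\nu$.

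The space $L/t^\mu M$ has a basis of vectors

$$t^ae_i+\sum_{k}\sum_{b<\eta_k}c_{aibk}\,t^be_k,\qquad(\eta_i\le a<\mu).$$

Applying $\theta_s$ and rescaling multiplies $c_{aibk}$ by $s^{(\eta_k-b)+(a-\eta_i)}$, a positive power of $s$. Thus $\theta_sL\to Mt^\eta$ as $s\to0$. So $C_\eta$ meets $\overline{C_\nu}$, and Lemma 6 applies. $\square$

For each $\nu$, fix a signed permutation matrix $\Pi_\nu$ of determinant one that sorts the columns into increasing order of $\nu_i$. If $L_j(A)=Mt^\nu B$, then $A(z_j+t)=Ut^\nu B$ with $U\in GL_n(\mathcal O)$. Hence

$$V_j(t)=B^{-1}\Pi_\nu\tag{4}$$

is a local multiplier: column $i$ of $A(z_j+t)V_j(t)$ is divisible by $t^{\alpha_{ji}}$, where $\alpha_{j1}\le\dots\le\alpha_{jn}$ are the sorted entries of $\nu$.

**Remark 8.** The entry $\nu_i$ is the order at which Algorithm 1 of [22] accepts the column that started in position $i$. Indeed, that algorithm adds one column to another with a factor not divisible by $t$ only if the first started to the left of the second. Its multiplier, with the columns returned to their original positions, therefore lies in $\mathcal B$.

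### 3.2. Gluing the Local Multipliers (Step 2)

The gluing in [22] ends with a triangularization by extended GCDs, which branches. We avoid it by interpolating elementary factors, as in the usual proof that $SL_n$ of a Euclidean ring maps onto $SL_n$ of each quotient.

For a tuple of patterns $\boldsymbol\nu=(\nu^1,\dots,\nu^l)$, let $X_{\boldsymbol\nu}$ be the set of $A\in X$ with $L_j(A)\in C_{\nu^j}$ for all $j$.

**Proposition 9.** *Each $X_{\boldsymbol\nu}$ is an algebraic case.*

*Proof.* The matrix $B$ of Lemma 6 is unit triangular when the indices are sorted by $\nu$. Thus $B^{-1}$ is the product of the elementary matrices $I-B_{ik}e_i^Te_k$, $i\neq k$, in an order depending only on $\nu$. The matrix $\Pi_\nu$ is a product of constant elementary matrices.

Concatenate the resulting lists of positions $(i,k)$ over all patterns with sum at most $N$. Using zero entries in the unneeded factors, we can write all the matrices (4) with one list of positions:

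$$V_j(t)=\prod_u\big(I+c_{uj}(t)\,e_{i_u}^Te_{k_u}\big).$$

The coefficients of $c_{uj}$ are regular on $X_{\boldsymbol\nu}$. Let $c_u(\lambda)$ be the polynomial of degree less than $N$ with $c_u(z_j+t)\equiv c_{uj}(t)\pmod{t^{\mu_j}}$ for all $j$. It depends linearly on the $c_{uj}$. Set

$$V(\lambda)=\prod_u\big(I+c_u(\lambda)\,e_{i_u}^Te_{k_u}\big),\qquad d_i(\lambda)=\prod_j(\lambda-z_j)^{\alpha_{ji}}.$$

Then $\det V=1$ and $V(z_j+t)\equiv V_j(t)\pmod{t^{\mu_j}}$. Since $\alpha_{ji}\le\mu_j$, column $i$ of $AV$ is divisible by $d_i$. So $E=AVD^{-1}$ is a polynomial matrix with regular coefficients. It is unimodular because $\det D=\Delta$. $\square$

### 3.3. Merging the Patterns (Step 3)

For $A\in X_{\boldsymbol\nu}$, put $w(A)=\sum_jw(\nu^j)$. By Lemma 6, the sets

$$Z_h=\{A\in X:\ w(A)\le h\}$$

are closed, and each $X_{\boldsymbol\nu}$ of weight $h$ is closed in $Z_h\setminus Z_{h-1}$. These finitely many sets partition $Z_h\setminus Z_{h-1}$, so they are also open in it. The factorizations of Proposition 9 thus combine to make $Z_h\setminus Z_{h-1}$ a single algebraic case.

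The upper bound in Theorem 2 now follows from the range of the weight.

**Proposition 10.** *Every $A\in X$ satisfies $\delta\le w(A)\le(n-1)N$.*

*Proof.* The upper bound holds because $w(\nu^j)\le\dim\mathcal G_{\mu_j}$.

For the lower bound, fix $j$ and write $A(z_j+t)=UG$, where $U\in GL_n(\mathcal O)$ and $G$ is upper triangular with diagonal $t^{\eta_1},\dots,t^{\eta_n}$. Then $\Sigma_\eta$ is a basis of $M/L_j(A)$. Let $\kappa_{jk}=\eta_1+\dots+\eta_k$, and let $\kappa^*_{jk}$ be the sum of the $k$ largest $\eta_i$. We have

$$\sum_{k=1}^{n-1}\kappa_{jk}=\sum_{i<i'}\eta_i,\qquad \sum_{k=1}^{n-1}\kappa^*_{jk}=\sum_{i<i'}\max(\eta_i,\eta_{i'}).$$

Also $\kappa^*_{jk}\ge\kappa_{jk}$, and $\kappa_{jk}^*\ge\beta_k(\mu_j)$ by Lemma 4. Lemma 7 therefore gives

$$w(\nu^j)\ge w(\eta)\ge\sum_{i<i'}(\eta_{i'}-\eta_i)_+=\sum_{k=1}^{n-1}(\kappa^*_{jk}-\kappa_{jk})\ge\sum_{k=1}^{n-1}\big(\beta_k(\mu_j)-\kappa_{jk}\big)_+.\tag{5}$$

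The first $k$ columns of $G$ vanish below row $k$. Hence every $k\times k$ minor of the first $k$ columns of $A$ is divisible by $(\lambda-z_j)^{\kappa_{jk}}$. One of these minors is nonzero, and its degree is at most $km$. It follows that $\sum_j\kappa_{jk}\le km$. Summing (5) over $j$, we get

$$w(A)\ge\sum_{k=1}^{n-1}\Big(\sigma_k-\sum_j\kappa_{jk}\Big)_+\ge\delta.\qquad\square$$

## 4. Lower Bounds

In this section, we show that no choice of multipliers needs fewer cases. A topological argument counts the cases needed on $S$. An algebraic argument shows that each unit of codimension of $S$ costs one more.

### 4.1. An Obstruction to Continuous Cases

The following is the cup-length argument of [17].

**Lemma 11.** *Let $X'\subset X(\Delta,m)$ be locally closed, $Y$ a complex projective variety, possibly reducible, and $\Phi:Y\to X'$ a continuous map. Suppose an ample line bundle $\mathcal L$ on $Y$ is topologically isomorphic to a tensor product of powers of the $\Phi^*\det Q_j$. Then $b_{\rm top}(X')\ge1+\dim Y$.*

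*Proof.* Let $P$ be a continuous case. Only finitely many Smith forms have determinant $\Delta$, so $D$ is locally constant on $P$. Right multiplication by $V(z_j+t)$ is an isomorphism from $M/L_j(A)$ to $M/MD(z_j+t)$. Hence $Q_j$ is trivial on $P$, and $\mathcal L$ has a nowhere zero section $s$ on $\Phi^{-1}(P)$.

Near each $y\in\Phi^{-1}(P)$, choose a local section $s_y$ of $\mathcal L$ on $Y$ with $\operatorname{Re}(s_y/s)>0$ wherever both are defined. A partition of unity combines the $s_y$ into a section on an open set that has no zero on $\Phi^{-1}(P)$. So $\mathcal L$ is trivial on an open neighborhood of $\Phi^{-1}(P)$.

If $b$ cases cover $X'$, we obtain an open cover $U_1,\dots,U_b$ of $Y$ such that $c_1(\mathcal L)$ lifts to each $H^2(Y,U_i)$. Then $c_1(\mathcal L)^b$ comes from $H^{2b}(Y,Y)=0$. But $c_1(\mathcal L)^{\dim Y}\ne0$, since $\mathcal L$ is ample. $\square$

For a subspace $H\subset\mathbb C^{1\times n}$ of codimension $r$, let $\pi_H$ be the matrix of orthogonal projection onto $H$, and put

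$$F_H(t)=\pi_H+t(I-\pi_H).$$

This matrix is continuous in $H$. It satisfies $\det F_H=t^r$ and $MF_H=H+tM$.

**Proposition 12.** *If $N\le m$, then $b_{\rm top}(X(\Delta,m))\ge1+(n-1)N$.*

*Proof.* List the roots with multiplicity as $y_1,\dots,y_N$. Let $Y=(\mathbb P^{n-1})^N$ be the space of $N$-tuples of hyperplanes, and define

$$\Phi(H_1,\dots,H_N)=F_{H_N}(\lambda-y_N)\cdots F_{H_1}(\lambda-y_1)\in X(\Delta,m).$$

The fiber of $\bigoplus_jQ_j$ is the quotient of $\mathbb C[\lambda]^{1\times n}$ by the row module of this product. It is filtered by the row modules of the right partial products, with successive quotients isomorphic to $\mathbb C^{1\times n}/H_a$. Thus $\bigotimes_j\Phi^*\det Q_j$ is topologically the tensor product of the $N$ hyperplane bundles, which is ample. Lemma 11 applies. $\square$

### 4.2. A Compact Family of Balanced Matrices

When $N>m$, such a product may have too large a degree. We therefore place all the roots at one point, impose the degree bound there, and then move the roots apart.

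Assume for the next lemma that all $q_j=0$, so that $\mu_j=r_j$. Let $Y$ be the projective variety of chains of lattices $M=\Lambda_0\supset\Lambda_1\supset\dots\supset\Lambda_l$ such that

$$t\Lambda_{j-1}\subset\Lambda_j,\qquad \dim\Lambda_{j-1}/\Lambda_j=r_j,\qquad t^mM\subset\Lambda_l.\tag{6}$$

**Lemma 13.** *The variety $Y$ is nonempty, and $\dim Y\ge\sum_jr_j(n-r_j)-\delta$.*

*Proof.* The function $k\mapsto\min(\sigma_k,km)$ is concave and nondecreasing, with values $0$ at $k=0$ and $N$ at $k=n$. So there are integers $m\ge\tau_1\ge\dots\ge\tau_n\ge0$ with

$$\tau_1+\dots+\tau_k=\min(\sigma_k,km)\le\sum_j\min(k,r_j).$$

By the Gale–Ryser theorem [5, 16], these inequalities, with equality at $k=n$, imply that there is an $n\times l$ matrix of zeros and ones with row sums $\tau_i$ and column sums $r_j$. Let $\tau^j$ be the sum of its first $j$ columns, and choose the matrix to maximize $\sum_{i,j}(n-i)\tau^j_i$.

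Every $\tau^j$ is then nonincreasing. Indeed, as $j$ grows, $\tau^j_i-\tau^j_{i+1}$ starts at zero, ends non-negative, and changes by at most one at each step. If it were negative between two successive zeros, exchanging rows $i$ and $i+1$ on that range of columns would preserve all row and column sums and increase the maximized quantity.

Let $I_j$ be the support of column $j$. Take a parameter $c^j_{ki}\in\mathbb C$ for each pair $i<k$ with $i\in I_j$ and $k\notin I_j$, and define

$$U_j=I+\sum c^j_{ki}\,t^{\tau_i^{j-1}-\tau_k^{j-1}}e_k^Te_i,\qquad \Lambda_j=M\,t^{\tau^j}U_j\cdots U_1 .$$

The $U_j$ are unit lower triangular polynomial matrices. If $f_1,\dots,f_n$ are the rows of $t^{\tau^{j-1}}U_{j-1}\cdots U_1$, then $\Lambda_j$ is generated by

$$tf_i\quad(i\in I_j),\qquad f_k+\sum_ic^j_{ki}f_i\quad(k\notin I_j).$$

This gives the first two conditions in (6), and shows inductively that the chain determines the parameters. The third condition holds because $\tau_1\le m$. We have thus defined an injective morphism to $Y$ from an affine space of dimension

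$$\sum_j\Big[\sum_{i\in I_j}(n-i)-\binom{r_j}2\Big]=\sum_{k=1}^{n-1}\min(\sigma_k,km)-\sum_j\binom{r_j}2=\sum_{k=1}^{n-1}\sigma_k-\delta-\sum_j\binom{r_j}2.$$

The result follows from the identity

$$\sum_{k=1}^{n-1}\min(k,r)=r(n-r)+\binom r2.\qquad\square\tag{7}$$

**Proposition 14.** *For every $\Delta$, we have $b_{\rm top}(S)\ge1+\sum_jr_j(n-r_j)-\delta$.*

*Proof.* Every $A\in S$ is divisible by $g=\prod_j(\lambda-z_j)^{q_j}$, and $A$ and $A/g$ have the same multipliers. Division by $g$ identifies $S$ with the corresponding set for $\Delta/g^n$ and $m-\deg g$, and leaves $\delta$ unchanged. If no roots remain, the claim says only that $S\ne\emptyset$. We may therefore assume that all $q_j=0$ and use the variety $Y$.

A chain satisfying the first two conditions in (6) has a unique expression

$$\Lambda_j=MF_{H_j}\cdots F_{H_1},\qquad \operatorname{codim}H_j=r_j.$$

Indeed, $\Lambda_j(F_{H_{j-1}}\cdots F_{H_1})^{-1}$ lies between $tM$ and $M$, which determines $H_j$. The map from subspaces to chains is a continuous bijection of compact Hausdorff spaces. So the $H_j$ are continuous on $Y$, and $\Lambda_{j-1}/\Lambda_j\cong\mathbb C^{1\times n}/H_j$ as topological bundles.

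The matrix $F_\infty(t)=t^m(F_{H_l}\cdots F_{H_1})^{-1}$ is a Laurent polynomial with continuous coefficients. By the last condition in (6), it is a polynomial. Set

$$\Psi_\varepsilon(\xi)=F_\infty(\xi)\,F_{H_l}(\xi-\varepsilon\xi_l)\cdots F_{H_1}(\xi-\varepsilon\xi_1).$$

Then $\Psi_0=\xi^mI$, and $\det\Psi_\varepsilon$ is the polynomial (3).

The quotient of $\mathbb C[\xi]^{1\times n}$ by the row module of $\Psi_\varepsilon$ is the cokernel of $\Psi_\varepsilon$ acting on $(\mathbb C[\xi]/(\det\Psi_\varepsilon))^{1\times n}\cong\mathbb C^{n^2m}$. This linear map varies continuously and has constant corank $nm$. The quotients therefore form a vector bundle over $Y\times\mathbb C$, and transversality is an open condition. It holds for $\varepsilon=0$, so by compactness it holds on all of $Y$ for some $\varepsilon\ne0$.

Fix this $\varepsilon$. The monic generator $\hat A$ of the row module is continuous on $Y$, and inverting (2) gives a continuous map $\Phi:Y\to X$.

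At $\xi=\varepsilon\xi_j$, all factors of $\Psi_\varepsilon$ except the one involving $H_j$ are invertible. Hence the row space of $A(z_j)$ is $H_jR_j$, where $R_j$ is the value of the product of the factors to its right, an invertible matrix continuous on $Y$. This space has codimension $r_j=\mu_j$, so

$$L_j(A)=H_jR_j+tM.$$

Thus $\Phi$ maps into $S$, and $\Phi^*Q_j\cong\mathbb C^{1\times n}/H_j\cong\Lambda_{j-1}/\Lambda_j$. The line bundle

$$\bigotimes_j\det(M/\Lambda_j)\cong\bigotimes_j\det(\Lambda_{j-1}/\Lambda_j)^{\otimes(l+1-j)}$$

is ample on $Y\subset\prod_j\mathcal G_{r_1+\dots+r_j}$. Lemmas 11 and 13 finish the proof. $\square$

### 4.3. An Obstruction to Algebraic Cases

We use the algebraic form of Hartogs' theorem: on a normal variety, a function that is regular outside a closed set of codimension at least two extends to a regular function [8, Proposition II.6.3A].

**Proposition 15.** *Let $W$ be an irreducible locally closed subset of $X_m$, and let $T\subset W$ be closed and irreducible. Suppose $T$ has a dense open subset $T^\circ$ none of whose degree types occurs in $W\setminus T$. Then*

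$$b_{\rm alg}(W)\ge b_{\rm alg}(T)+\dim W-\dim T .$$

*Proof.* We use induction on $\dim W-\dim T$, and may assume $W\ne T$. In a finite cover of $W$ by algebraic cases, some case $P$ is dense. It is open, being locally closed.

The highest coefficient of $d_i$ that is not identically zero on $P$ equals one wherever it is nonzero. As $P$ is irreducible, it equals one everywhere on $P$. So the degree type is constant on $P$. Since $P$ meets $W\setminus T$, this type does not occur in $T^\circ$.

We claim that some component $W'$ of $W\setminus P$ has codimension one and contains $T$. Suppose not. Delete from $W$ all components of $W\setminus P$ of codimension one. The remaining open set $W^\circ$ meets $T$, hence meets $T^\circ$, and $W^\circ\setminus P$ has codimension at least two.

The normalization $\widetilde W\to W^\circ$ is finite and surjective, so the complement of the preimage of $P$ also has codimension at least two. Hence the coefficients of $V$, $E$, $D$ and of the quotients $d_{i+1}/d_i$ extend to $\widetilde W$, as do $1/\det V$ and $1/\det E$. The identities that express (1), unimodularity, divisibility and monicity persist by density. Every point of $W^\circ$ therefore has the degree type of $P$. This contradicts $W^\circ\cap T^\circ\ne\emptyset$ and proves the claim.

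The remaining cases cover $W'$, so $b_{\rm alg}(W)\ge1+b_{\rm alg}(W')$. The induction hypothesis applies to $T\subset W'$. $\square$

*Proof of Theorem 2.* Section 3 gives the upper bound. By Propositions 5, 14 and 15,

$$b_{\rm alg}(X)\ge b_{\rm top}(S)+\dim X-\dim S\ge1+(n-1)N-\delta.$$

If $\Delta$ is squarefree, then $S=X$ and all $r_j=1$, so Proposition 14 gives the same bound for $b_{\rm top}$. If $N\le m$, then $\delta=0$, and Proposition 12 does so. $\square$

## 5. Inputs with Unknown Determinant

In this section, we prove Theorem 3.

*Proof of part 1.* For $0\le h\le m$, let

$$T_h=\{g(\lambda)C:\ g\in\mathbb C[\lambda]\setminus\{0\},\ \deg g\le h,\ C\in GL_n(\mathbb C)\}.$$

This set is irreducible of dimension $n^2+h$. It is closed in $X_m$, being defined by $\deg A\le h$ and the proportionality of all coefficient matrices.

Since $d_1$ divides every entry of $A$, the degree type $(m,\dots,m)$ occurs exactly on $T_m\setminus T_{m-1}$. Proposition 15 therefore applies to $T_m\subset X_m$, where the codimension is $(n^2-1)m$. It also applies to each inclusion $T_{h-1}\subset T_h$. Thus

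$$b_{\rm alg}(X_m)\ge(n^2-1)m+m+b_{\rm alg}(T_0)=n^2m+1.$$

For the upper bound, call a set *stable* if it is preserved by left multiplication by $GL_n(\mathbb C)$. We claim that every stable closed set $Z\subset X_m$ contains a stable, open and dense algebraic case. The components of $Z$ are stable because the group is connected. After removing their pairwise intersections, it suffices to treat each component separately, so let $Z$ be irreducible.

Choose $z_0$ such that $A(z_0)$ is invertible for some $A\in Z$. The set of all such $A\in Z$ is isomorphic to $GL_n(\mathbb C)\times Z'$, where $Z'=\{A\in Z:A(z_0)=I\}$. A Smith factorization over the function field of $Z'$ specializes to a regular one on a dense open subset of $Z'$. If $(V,E,D)$ is a factorization of $A$, then $(V,CE,D)$ is one of $CA$. This proves the claim.

Removing the case leaves a stable closed set of smaller dimension. We start in dimension $n^2(m+1)$. The action is free, so a nonempty stable set has dimension at least $n^2$. The process thus ends after at most $n^2m+1$ cases. $\square$

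*Proof of part 2.* If $\Delta$ is squarefree of degree $nm$, then $\sigma_k=nm$ and $\delta=m\binom n2$. Since $X(\Delta,m)\subset X_m^\circ$, Theorem 2 gives the lower bound.

For the upper bound, let $\widetilde X$ be the variety of tuples $(A,z_1,\dots,z_{nm})$, where $A\in X_m^\circ$ and the $z_j$ are the roots in some order. It is a finite unramified Galois cover of $X_m^\circ$, and each $L_j:\widetilde X\to\mathcal G_1$ is a morphism.

The construction of Section 3 applies on $\widetilde X$. The $c_u$ are now Lagrange interpolation polynomials, whose coefficients are regular because the $z_j$ are distinct. The weight, the $c_u$ and $D$ are unchanged when the roots are permuted, because the list of positions in Proposition 9 is the same for all roots. The closed sets $Z_h$ and the regular factorizations on their differences therefore descend to $X_m^\circ$. By Proposition 10, only weights with $m\binom n2\le h\le2m\binom n2$ occur. $\square$

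## 6. Discussion

Theorem 2 takes a simple form in several situations. The last row below uses $\sigma_k\ge km$ and (7).

| Determinant | Least number of algebraic cases |
|---|---|
| $N\le m$ | $1+(n-1)N$ |
| one root | $1+(n-1)N$ |
| squarefree | $1+\sum_{k=1}^{n-1}\min(km,N)$ |
| $N=nm$ | $1+n(n-1)m-\frac12\sum_jr_j(n-r_j)$ |

When $N\le m$, each root contributes $(n-1)\mu_j$ independently of the others. For smaller $m$, the degree bound can couple the roots, because the first columns of $A$ cannot be dependent at too many of them. This is the source of $\delta$. When $N=nm$, the count depends only on the multiplicities modulo $n$.

The case $m=1$ answers the same question for Jordan bases. Consider constant $n\times n$ matrices $K$ with characteristic polynomial $\Delta$. The least number of locally closed sets that cover them, each carrying a regular similarity to Jordan form, is

$$1+\binom n2+\sum_j\binom{\mu_j}2 .$$

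To see this, note that $X(\Delta,1)$ consists of the pencils $C(\lambda I-K)$ with $C$ invertible. Fix a multiplier $V_J$ of $\lambda I-J$ for each of the finitely many Jordan matrices $J$. If $KR=RJ$ with $R$ invertible, then $RV_J$ is a multiplier of $\lambda I-K$. Conversely, given a multiplier $V$, right multiplication by $VV_J^{-1}$ induces an isomorphism between the quotients by the row modules of $\lambda I-K$ and $\lambda I-J$. In the bases of constant vectors, its matrix is such an $R$. Both constructions preserve regularity.

Step 2 needed no tests because the local multipliers came as products of elementary matrices. Continuous local multipliers do not glue in general. For $g\in SU(2)$, let

$$A_g(\lambda)=\operatorname{diag}[1,\lambda]\;g^{-1}\operatorname{diag}[1,1-\lambda].$$

Then $g$ is a local multiplier at $0$, and $I$ is one at $1$. The last column of a continuous global multiplier, evaluated for $0\le\lambda\le1$, would give a homotopy from the Hopf map $g\mapsto\ker A_g(0)\in\mathbb P^1$ to the constant map $g\mapsto\ker A_g(1)$. So no such multiplier exists.

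We have not determined $b_{\rm top}(X(\Delta,m))$ in general when $\Delta$ has a multiple root and $N>m$. For unrestricted inputs, we know only that $m\binom n2+1\le b_{\rm top}(X_m)\le n^2m+1$. The proof of Proposition 15 rests on the extension of regular functions and does not apply to continuous ones.

## Appendix A. Computation Trees

We consider finite computation trees with arbitrary constants and the four arithmetic operations. A *complex tree* works with the coefficients of $A$ and branches on equality tests. A *real tree*, as in [18], works with their real and imaginary parts and makes two-way sign tests. In both models, the tree must return an exact Smith factorization for every $A$ in the input set $X$, without dividing by zero.

**Proposition 16.** *Every complex tree has at least $b_{\rm alg}(X)$ leaves, and every real tree has at least $b_{\rm top}(X)$. For each input set in Theorems 2 and 3, there is a real tree with $b_{\rm alg}(X)$ leaves.*

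*Proof.* The inputs that reach a given leaf form an algebraic case in the first model and a continuous case in the second. This gives the lower bounds.

Each optimal cover constructed above consists of the differences of a chain of Zariski closed sets. Membership in a closed set $\{f_1=\dots=f_k=0\}$ is decided by one sign test on $\sum|f_i|^2$. Hence $b$ cases are separated by $b-1$ tests.

It remains to evaluate a regular function $f$ on a case $P$ without branching. Near each point of $P$, we have $qf=p$ for polynomials $p,q$ with $q$ nonzero at that point. Multiply both by a polynomial that is nonzero at the point and vanishes on $P$ outside the neighborhood. The identity then holds on all of $P$. Finitely many such $q_i$ have no common zero on $P$, and

$$f=\frac{\sum_i\bar q_i\,p_i}{\sum_i|q_i|^2}.\qquad\square$$

The least number of branching nodes of a real tree is therefore exactly $m\binom n2$ for $X_m^\circ$. For $X(\Delta,m)$, it is exactly $(n-1)N-\delta$ whenever $\Delta$ is squarefree or $N\le m$. For complex trees we claim only the lower bound, since a closed set or a regular function may require more than one polynomial or fraction.
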